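# THE EXPONENTIAL COST OF BUNCH–PARLETT PRECONDITIONING IN CURVILINEAR SEARCHES AND ITS REMOVAL BY REORDERING

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive nonmonotonic trust region method of Zhou and Sun preconditions a gradient path with the factor $L$ of the Bunch–Parlett factorization $PBP^T=LDL^T$. We determine how this choice affects the number of iterations in dimension $n$. For convex functions with exact, bounded Hessians, a bounded initial gap and a fixed tolerance, the worst case lies between $c4^n$ and $O(n^24^n)$. The pivot order is responsible. Every real symmetric matrix with at most $q$ negative eigenvalues has an exact factorization of the same form with $\|L\|\|L^{-1}\|\le n^C\exp(C\ln^{3/2}(q+1))$. For rational matrices, the weaker bound $n^{O(\log n)}$ is attained in deterministic polynomial time. The main step shows that the best attainable condition number of $L$ and the best attainable growth factor are polynomially related in the worst case.

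*Mathematics subject classification:* 65K05, 65F05, 90C30.

*Key words:* Preconditioned gradient path, Curvilinear search, Symmetric indefinite factorization, Pivot order, Worst-case complexity.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ has a Lipschitz continuous gradient.

Bulteau and Vial [2] took trust region steps for (1.1) along curves defined by the eigensystem of a model Hessian $B$. Xu and Zhang [16] avoided that eigensystem by using the Bunch–Parlett factorization [4]

$$PBP^T=LDL^T. \tag{1.2}$$

Here $P$ is a permutation, $L$ is unit lower triangular, and $D$ is block diagonal with blocks of order one or two. Zhou and Sun [17] combined this preconditioning with an adaptive radius and nonmonotone backtracking along the gradient path.

The analysis in [17] uses bounds on $\|L\|$ and $\|L^{-1}\|$ that are independent of $B$. These bounds depend on $n$, and Kahan's example [11] shows that $\kappa(L)=\|L\|\|L^{-1}\|$ can be exponentially large. The same quantity appears in the analysis of modified Cholesky methods [6]. It is natural to ask whether the method really loses an exponential factor, and whether another pivot order in (1.2) can prevent the loss.

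Both answers are positive. First, we give convex examples with exact, bounded Hessians on which the gradient norm stays at least one for $c4^n$ iterations. The base $4$ is sharp. Failures of Newton's method with a line search on convex functions are known [10]. In our examples the method converges, and the slowdown is an effect of the dimension. Second, we prove the bounds on $\kappa(L)$ stated in the abstract, without shifting or otherwise changing $B$.

The closest work on the second question concerns element growth and rank-revealing factorizations. Bunch [3], following Wilkinson [15], bounded the growth under Bunch–Parlett pivoting by $n^{O(\log n)}$. This gives no comparable bound for $L^{-1}$. Local maximization of volume gives polynomial bounds at one prescribed rank [7, 9]. Recently, Shah and Urschel [13] used nested volume sampling to show that every nonsingular matrix has a row order with polynomial growth in Gaussian elimination. Their idea adapts to definite matrices, and we use it in Lemma 4.2(a). For an indefinite matrix, however, rows and columns must be permuted together, and well independent rows can index a singular principal submatrix. Section 4 overcomes this obstacle.

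Section 2 recalls the method, and Section 3 determines its complexity. Section 4 reduces conditioning to growth, and Section 5 constructs the pivot orders. Section 6 contains concluding remarks.

## 2. The Preconditioned Method and Its Pivot Orders

We write $\|\cdot\|$ for the $l_2$ norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes absolute constants, which may change from line to line.

Let $g_k=\nabla f(x_k)$, and let the symmetric matrix $B_k$ be factorized as in (1.2). Put $\widehat g_k=L_k^{-1}P_kg_k$ and

$$Q_k(y)=f(x_k)+\widehat g_k^Ty+\tfrac12y^TD_ky,\qquad y_k(t)=-\int_0^te^{-sD_k}\widehat g_k\,ds. \tag{2.1}$$

The preconditioned modified gradient path is $\Gamma_k(\tau)=y_k(\tau/(1-\tau))$ for $0\le\tau<1$. If $y_k(t)$ converges, then $\Gamma_k(1)$ is its limit. In that case the path continues along a unit eigenvector for $\lambda_{\min}(D_k)$ if this eigenvalue is negative, and stays constant otherwise. The model $Q_k$ is nonincreasing along the path, and strictly decreasing for $\tau<1$ when $g_k\neq0$. Set

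$$x_k(\tau)=x_k+P_k^TL_k^{-T}\Gamma_k(\tau),\qquad F_k=\max_{0\le j\le\min\{k,M\}}f(x_{k-j}).$$

The following is the method of [17], with the pivot rule left open.

**Algorithm 2.1.**

Step 0. Choose $x_0$, constants $\eta,\mu,\epsilon>0$, $\gamma\in(0,\frac12)$, $\alpha\in(0,1)$, and an integer $M\ge0$. Set $k=0$.

Step 1. Stop if $\|g_k\|\le\epsilon$. Otherwise factorize $B_k$ and set $\Delta_k=\|\widehat g_k\|/\max\{\mu,\lambda_{\min}(D_k)\}$.

Step 2. Let $\tau_k$ be the smallest minimizer of $Q_k(\Gamma_k(\tau))$ subject to $\|\Gamma_k(\tau)\|\le\Delta_k$.

Step 3. If $F_k-f(x_k(\tau_k))\ge\eta[F_k-Q_k(\Gamma_k(\tau_k))]$, take $\tau=\tau_k$. Otherwise take the first $\tau$ among $\tau_k,\alpha\tau_k,\alpha^2\tau_k,\dots$ with

$$f(x_k(\tau))\le F_k-\gamma(1-e^{-\tau})\|\widehat g_k\|^2. \tag{2.2}$$

Step 4. Set $x_{k+1}=x_k(\tau)$, increase $k$, and return to Step 1.

**Remark 2.2.** In [17] the Newton point is given the parameter $\infty$. The path already reaches it at $\tau=1$, and we use this finite value so that backtracking is defined. The convention plays no role in our lower bound.

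We next describe pivot orders. For index sets $S,T\subseteq N=\{1,\dots,n\}$, let $B_{S,T}$ be the corresponding submatrix and let $B_S=B_{S,S}$. If $B_S$ is nonsingular, put

$$W_S=B_{S^c,S}B_S^{-1},\qquad B/S=B_{S^c}-W_SB_{S,S^c}.$$

A *pivot chain* of a nonsingular symmetric $B$ is a sequence $\emptyset=S_0\subset\dots\subset S_m=N$ in which each step adds one or two indices and each $B_{S_j}$ is nonsingular. Its *growth* is $\max_j\|B/S_j\|/\|B\|$.

Block elimination along a chain gives a factorization (1.2). Let $T=S_{j+1}\setminus S_j$. Below the diagonal block, the columns $T$ of $L$ are the columns $T$ of $W_{S_{j+1}}$. To the left of that block, the rows $T$ of $L^{-1}$ are the rows $T$ of $-W_{S_j}$. Hence

$$\max\{\|L\|_F^2,\|L^{-1}\|_F^2\}\le n+\sum_j\|W_{S_j}\|_F^2. \tag{2.3}$$

## 3. Complexity Analysis

We begin with an upper bound. It is the usual argument for nonmonotone methods [5, 17], with the dependence on $L_k$ made explicit.

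**Assumption 3.1.** The function $f$ is bounded below by $f_*$. For some $\Lambda\ge\max\{1,\mu\}$, the gradient of $f$ is $\Lambda$-Lipschitz and $\|B_k\|\le\Lambda$ for all $k$.

**Lemma 3.2.** *Let Assumption 3.1 hold and let $\kappa(L_k)\le\kappa$ for all $k$. With $c_0=\min\{\eta,\gamma\alpha\}/18$, Algorithm 2.1 stops after at most*

$$(M+1)\Big(1+\frac{\Lambda\kappa^2(f(x_0)-f_*)}{c_0\epsilon^2}\Big) \tag{3.1}$$

*iterations.*

Proof. Put $h=\Lambda\|L_k^{-1}\|^2\ge\Lambda$. Then $\|D_k\|\le h$ and $\Delta_k\ge\|\widehat g_k\|/h$. The function $\widehat f(y)=f(x_k+P_k^TL_k^{-T}y)$ has an $h$-Lipschitz gradient.

For $0\le t\le1/(8h)$, formula (2.1) gives $\|y_k(t)+t\widehat g_k\|\le t\|\widehat g_k\|/7$. Thus $y=y_k(t)$ lies in the trust region, and

$$\max\{Q_k(y),\widehat f(y)\}-f(x_k)\le\widehat g_k^Ty+\frac h2\|y\|^2\le-\frac t2\|\widehat g_k\|^2.$$

Consequently $\tau_k\ge1/(9h)$, and (2.2) holds for every $\tau\le1/(9h)$.

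If the first test in Step 3 succeeds, then $F_k-f(x_{k+1})\ge\eta\|\widehat g_k\|^2/(16h)$. Otherwise the accepted parameter is at least $\alpha/(9h)$, and $F_k-f(x_{k+1})\ge\gamma\alpha\|\widehat g_k\|^2/(18h)$. Since $\|\widehat g_k\|\ge\epsilon/\|L_k\|$ before termination, in both cases

$$f(x_{k+1})\le F_k-c_0\epsilon^2/(\Lambda\kappa^2).$$

So $F_k$ is nonincreasing and falls by at least $c_0\epsilon^2/(\Lambda\kappa^2)$ in every $M+1$ iterations. This proves (3.1). □

The next lemma is a form of Kahan's example [11].

**Lemma 3.3.** *For $m\ge2$ and $\nu>0$ there is a positive definite $B$ of order $m$ with $\|B\|=\nu$ whose Bunch–Parlett factorization has $P=I$, $D$ diagonal, and $\|L^{-1}e_1\|\ge2^{m-4}$.*

Proof. Let $\theta=1-1/m$ and $\omega=(1-\theta^2)/2$. Take $L_{ij}=-\theta$ for $i>j$ and $D=\mathrm{diag}(d_i)$ with $d_i=d_1\omega^{i-1}$. Choose $d_1>0$ so that $B=LDL^T$ has norm $\nu$. After $i-1$ elimination steps, the diagonal entry with index $j>i$ equals

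$$d_j+\theta^2(d_i-d_j)/(1-\omega)<d_i.$$

The largest entry of a positive definite matrix is on its diagonal, so the Bunch–Parlett rule selects $d_i$ as a pivot of order one. The last entry of $L^{-1}e_1$ is $\theta(1+\theta)^{m-2}\ge2^{m-4}$. □

**Theorem 3.4.** *Fix the parameters of Algorithm 2.1, with $\epsilon<1$. There is $c>0$ such that, for all sufficiently large $n$, there are a convex $f\in C^\infty(R^n)$ with bounded level sets and a point $x_0$ with the following properties.*

*(i) $\|\nabla^2f\|\le4$ everywhere and $f(x_0)-\min f\le3$.*

*(ii) With $B_k=\nabla^2f(x_k)$ and Bunch–Parlett pivoting, $\|g_k\|\ge1$ for all $k\le c4^n$.*

*If $4^n$ is replaced by $2^{3n/2}$, then $\nabla^2f$ can also be made Lipschitz with an absolute constant.*

Proof. Write $x=(z,s)\in R^{n-1}\times R$. We make $z$ alternate between two points, with backtracking so severe that $s$ hardly moves.

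*The path.* Choose $\nu\in(0,1]$ with $e^{-\sqrt2\nu/\mu}\ge\sqrt\alpha$, and take $B=LDL^T$ from Lemma 3.3 with $m=n-1$. Put

$$b=\|L^{-1}e_1\|,\qquad p=L^{-1}e_1/b,\qquad \Phi(t)=\int_0^te^{-uD}du.$$

Suppose that at some point the Hessian is $B\oplus0$ and the gradient is $(\pm Lp,1)$. The Bunch–Parlett factor is then $L\oplus1$. The scaled gradient is $(\pm p,1)$, the radius is $\sqrt2/\mu$, and $y(t)=-(\pm\Phi(t)p,t)$.

This path reaches the boundary at a time $t_0\in[1/\mu,\sqrt2/\mu]$. With $\bar\tau=t_0/(1+t_0)$, the trial times are $t_j=\alpha^j\bar\tau/(1-\alpha^j\bar\tau)$, and $t_{j-1}\ge t_j/\alpha$. Since $\|D\|\le\nu$,

$$\sqrt\alpha\,t'I\preceq\Phi(t')\preceq t'I\qquad(0\le t'\le t_0). \tag{3.2}$$

Let $t_*=A_2b^{-2}$, where the constant $A_2$ is chosen below. For large $n$ we have $t_*<\min\{1/b,1/2,\bar\tau\}$. Let $J\ge1$ be the first index with $\alpha^J\bar\tau\le t_*/2$, and put $t=t_J$. Then $\alpha t_*/2\le t\le t_*$.

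*The function.* Define

$$\bar z=\tfrac12L^{-T}\Phi(t)p,\qquad v=Lp-B\bar z=\tfrac12L(I+e^{-tD})p,\qquad a=v^T\bar z.$$

We have $\|Lp\|=1/b$ and $\|B\bar z\|\le\frac t2\|LD^{1/2}\|\|D^{1/2}\|\le t/2$. Also $a=\frac14p^T(I+e^{-tD})\Phi(t)p$. Therefore

$$\|v\|\le2/b,\qquad \sqrt\alpha\,t/4\le a\le t/2. \tag{3.3}$$

Fix two even convex $C^\infty$ functions. The first, $\varphi$, is a mollification of $|u|$ with $\varphi''\le4$ and $\varphi(u)=|u|$ for $|u|\ge1/2$; it satisfies $\varphi(u)\ge|u|$. The second, $\chi\ge0$, vanishes exactly on $[-1,1]$ and has bounded second and third derivatives. By convexity there is $c_1>0$ with $\chi(u)\ge c_1u$ for $u\ge\alpha^{-1/2}$. Put $A_1=4(M+3)/(c_1\alpha)$ and

$$f(z,s)=\tfrac12z^TBz+a\varphi(v^Tz/a)+A_1a\chi(v^Tz/a)+\varphi(s),\qquad x_0=(\bar z,2).$$

This function is smooth, convex, nonnegative, coercive, and even in $z$. By (3.3), the Hessian of the two middle terms has norm $O(\|v\|^2/a)=O(1/A_2)$, uniformly in $n$. We choose $A_2$ so that this norm is at most one. Then $\|\nabla^2f\|\le4$.

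At $(\pm\bar z,s)$ with $s\ge1/2$, the gradient is $(\pm Lp,1)$ and the Hessian is $B\oplus0$. Moreover

$$f(\pm\bar z,s)=\tfrac12\bar z^TB\bar z+a+s\le t^2/8+t/2+s\le s+t. \tag{3.4}$$

This proves (i).

*The iterates.* We claim that $x_k=((-1)^k\bar z,2-kt)$ for $k\le1/t$. Suppose this holds through index $k$. By symmetry we may assume $x_k=(\bar z,s)$ with $s\ge1$. By (3.4), $F_k\le s+(M+1)t$.

Consider a trial time $t'=t_j$ with $j<J$. The trial point is $(z',s-t')$ with $z'=\bar z-L^{-T}\Phi(t')p$. We have $v^Tz'/a=1-2\rho$, where by (3.2)

$$\rho=\frac{p^T(I+e^{-tD})\Phi(t')p}{p^T(I+e^{-tD})\Phi(t)p}\ge\sqrt\alpha\,\frac{t'}t\ge\alpha^{-1/2}.$$

Thus $|v^Tz'/a|\ge\rho$, and

$$f(z',s-t')\ge A_1ac_1\rho+s-t'\ge s+(M+2)t'>F_k.$$

The first test in Step 3 therefore fails, and (2.2) fails for all $j<J$.

For $j=J$ the trial point is $(-\bar z,s-t)$, and $f$ decreases by $t$. Since $\|\widehat g_k\|^2=2$ and $2\gamma(1-e^{-\tau})<\tau\le t$, this point is accepted. The claim follows. It gives (ii), because $1/t\ge b^2/A_2\ge4^{n-5}/A_2$.

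For the last assertion take $t_*=A_2b^{-3/2}$ instead. The preceding argument is unchanged. The third derivative of the two middle terms has norm $O(\|v\|^3/a^2)=O(A_2^{-2})$, which is at most one for large $A_2$. □

**Corollary 3.5.** *Fix the parameters, with $\epsilon<1$. Over convex $C^2$ problems satisfying (i), the worst-case iteration count of Algorithm 2.1 with exact Hessians and Bunch–Parlett pivoting is $\Omega(4^n)$ and $O(n^24^n)$.*

Proof. For a positive semidefinite matrix this rule gives $|L_{ij}|\le1$. Hence $\|L\|\le n$ and $\|L^{-1}\|\le2^{n-1}$. Apply Lemma 3.2 and Theorem 3.4. □

On the same class, steepest descent with stepsize $1/4$ needs at most $24/\epsilon^2$ iterations in every dimension.

## 4. From Small Growth to Good Conditioning

Let $q(B)$ be the smaller of the numbers of positive and negative eigenvalues of $B$. Among real symmetric matrices of order at most $n$ with $q(B)\le q$, define

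- $K(n,q)$ as the supremum of the least $\kappa(L)$ attainable in (1.2);
- $G(n,q)$ as the supremum, over nonsingular matrices, of the least growth of a pivot chain.

We show that these quantities are polynomially related.

Below, "polynomial time" means deterministic time polynomial in the bit length of a rational input. Each local search that we use at least doubles a positive quantity whose logarithm is polynomially bounded in that length. It therefore takes polynomially many steps.

**Lemma 4.1.** *Let $Z$ be symmetric of order at most $n$, and let $y>0$. If $|\det Z_U|\le2y^{|U|}$ whenever $|U|\in\{1,2\}$, then $\|Z\|\le3ny$.*

Proof. The diagonal entries have modulus at most $2y$. For $i\ne j$ we have $Z_{ij}^2\le|Z_{ii}Z_{jj}|+2y^2\le6y^2$. □

Call an ordering of a positive definite matrix $H$ *$w$-regular* if, in that ordering, $H=E\Sigma^2E^T$ with $E$ unit lower triangular, $\Sigma=\mathrm{diag}(\delta_i)$, $\delta_i>0$, and

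$$\|E\|\le w,\qquad\|E^{-1}\|\le w,\qquad\delta_j\le w\delta_i\quad(i<j).$$

Part (a) of the next lemma adapts the argument of [13]. Part (b) applies the exchanges of [9] recursively.

**Lemma 4.2.** *Let $H$ be positive definite of order $n\ge2$.*

*(a) It has an $n^{3/2}$-regular ordering.*

*(b) An $(n+1)^{\lceil\log_2n\rceil}$-regular ordering can be found in polynomial time.*

Proof. In this proof $W_S$ refers to $H$. Block inversion of $H_{S\cup\{j\}}$ gives, for $i\in S$ and $j\notin S$,

$$\frac{\det H_{(S\setminus\{i\})\cup\{j\}}}{\det H_S}=(W_S)_{ji}^2+(H_S^{-1})_{ii}(H/S)_{jj}. \tag{4.1}$$

The sum of these ratios is $\xi(S)=\|W_S\|_F^2+\mathrm{tr}(H_S^{-1})\,\mathrm{tr}(H/S)$.

(a) Let $\pi_k$ be the distribution on $k$-element sets proportional to $\det H_S$. The measure on all sets proportional to $\det H_S$ is strongly Rayleigh. Its conditional distributions on successive sizes are therefore stochastically increasing under inclusion [1, Proposition 3.5 and Theorem 4.19]. Equivalently, there is a random nested sequence $S_0\subset\dots\subset S_n$ in which $S_k$ has distribution $\pi_k$.

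Every $k$-element set arises from exactly $k(n-k)$ exchanges, so $\xi(S_k)$ has expectation $k(n-k)$. Some sequence therefore satisfies $\sum_k\xi(S_k)\le(n^3-n)/6$. In its ordering, (2.3) gives the bounds on $E$ and $E^{-1}$. For $i<j$ we have $\delta_j^2\le\mathrm{tr}(H/S_i)$ and $\delta_i^{-2}\le\mathrm{tr}(H_{S_i}^{-1})$, whence $\delta_j^2/\delta_i^2\le n^3$.

(b) By local search, find $S$ of size $\lceil n/2\rceil$ for which every ratio (4.1) is at most $4$. Then $\xi(S)\le n^2$. Place $S$ first, and order $H_S$ and $H/S$ recursively, with factors $E_1$ and $E_2$. We obtain

$$E=\begin{pmatrix}I&0\\W_S&I\end{pmatrix}\begin{pmatrix}E_1&0\\0&E_2\end{pmatrix}.$$

Each level of recursion thus costs a factor at most $n+1$ in $\|E\|$ and $\|E^{-1}\|$. For $i\in S$ and $j\notin S$ we have $\delta_j^2/\delta_i^2\le\xi(S)\le n^2$. The other pairs are covered by the recursion. □

We apply this lemma to $H=B^2$. The leading submatrices of $B$ in a regular ordering of $B^2$ may be singular. The next lemma finds suitable sets lying between leading segments. The device of bounding a principal pivot transform by maximizing a principal minor is due to Mehrmann and Poloni [12]. Here we maximize only over a window of indices, and symmetry controls the rest of the transform.

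**Lemma 4.3.** *Let $B$ be nonsingular and symmetric, and let $B^2$ have a $w$-regular ordering. Put $\Theta=72nw^4$ and $\zeta=4w^5$. There are sets $\emptyset=S^0\subseteq\dots\subseteq S^l=N$ and positive numbers $s_j=s_0\zeta^{-j}$ such that*

$$\|W_{S^j}\|\le\Theta,\qquad\|B/S^j\|\le\Theta s_j,\qquad\|B_{S^j}^{-1}\|\le\Theta/s_j. \tag{4.2}$$

*Given the ordering and an integer $w$, they can be found in polynomial time.*

Proof. Write $B^2=E\Sigma^2E^T$. The matrix $O=BE^{-T}\Sigma^{-1}$ is orthogonal, and

$$B=O\Sigma E^T=E\Sigma O^T.$$

Put $a=2w^2$ and fix $s>0$. Let $I=I(s)$ be the longest initial segment of $N$ on which $\delta_i\ge as$. Let $J=J(s)$ be the shortest initial segment outside which $\delta_i\le s/a$. Then $I\subseteq J$. Put $A=s^{-1}B$.

For $x\in R^n$, split $E^Tx$ at $I$ and split $E^{-1}Ax=s^{-1}\Sigma O^Tx$ at $J$. Triangularity of $E$ gives

$$\|x\|\le w^2\|x_{I^c}\|+\tfrac12\|Ax\|,\qquad\|Ax\|\le w^2\|(Ax)_J\|+\tfrac12\|x\|.$$

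Adding, we find

$$\|x\|+\|Ax\|\le a\big(\|x_{I^c}\|+\|(Ax)_J\|\big). \tag{4.3}$$

In particular, the columns of $A_{J,I}$ are independent. Extend $I$ to a set $S\subseteq J$ that indexes a column basis of $A_J$. Since $A_J$ is symmetric, $A_S$ is nonsingular. Keeping $I\subseteq S\subseteq J$, change the membership of one or two indices as long as some such change more than doubles $|\det A_S|$.

For the final set $S$, consider the symmetric matrix

$$Z=\begin{pmatrix}-A_S^{-1}&W_S^T\\W_S&A/S\end{pmatrix}.$$

It maps $z=((Ax)_S,x_{S^c})$ to $(-x_S,(Ax)_{S^c})$, and every $z\in R^n$ has this form. Tucker's identity for principal pivot transforms (see [14]) states that

$$|\det Z_U|=|\det A_{S\triangle U}|/|\det A_S|,$$

where $\triangle$ denotes symmetric difference. With $\Omega=J\setminus I$, Lemma 4.1 therefore gives $\|Z_\Omega\|\le3n$.

Up to sign, each coordinate of $x_{I^c}$ and of $(Ax)_J$ is a coordinate of $z$ or of $(Zz)_\Omega$. Hence (4.3) implies

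$$\|Zz\|\le2a\big(\|z\|+\|(Zz)_\Omega\|\big). \tag{4.4}$$

Taking $z$ supported on $\Omega$ yields $\|Z_{N,\Omega}\|\le8an$. By symmetry, $\|Z_{\Omega,N}\|\le8an$. A second use of (4.4) gives $\|Z\|\le18a^2n=\Theta$. This is (4.2) at the level $s$.

It remains to make the sets nested. If $k$ is the last index of $J(s)$, then $\delta_k>s/a$. Regularity gives $\delta_i>s/(aw)=as/\zeta$ for all $i\le k$. Thus $J(s)\subseteq I(s/\zeta)$. Choose $s_0$ so large that $J(s_0)=\emptyset$, and stop when $I(s_l)=N$. For rational input, all comparisons can be made on the rational numbers $\delta_i^2$, and polynomially many levels suffice. □

**Theorem 4.4.** *For $n\ge2$ and $q\ge0$,*

$$G(n,q)^{1/2}\le K(n,q)\le n^CG(n,q)^2.$$

Proof. Given (1.2) with $B$ nonsingular, the blocks of $D$ define a pivot chain. Its Schur complements have the form $L_{22}D_2L_{22}^T$, and $\|D\|\le\|L^{-1}\|^2\|B\|$. The growth is thus at most $\kappa(L)^2$, which proves the first inequality.

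For the second, first let $B$ be nonsingular. Take two successive distinct sets $S=S^j$ and $S'=S^{j+1}$ from Lemma 4.3. Put $T=S'\setminus S$, $A=s_j^{-1}B$ and $V=(A/S)_T$. Since $V^{-1}=(A_{S'}^{-1})_T$, the bounds (4.2) give

$$\|V\|\le\Theta,\qquad\|V^{-1}\|\le\zeta\Theta.$$

By interlacing and the additivity of inertia, $q(V)\le q$. Choose a pivot chain of $V$ with growth at most $G=G(n,q)$.

Let $U$ belong to this chain, and put $U'=T\setminus U$ and $R=V^{-1}$. Block inversion gives $V_U^{-1}=R_U-R_{U,U'}(V/U)R_{U',U}$. Hence $\|V_U^{-1}\|\le2\zeta^2\Theta^3G$. With $F=(S\cup U)^c$ and $X=(A/S)_{F,U}V_U^{-1}$, we have

$$W_{S\cup U}=\big[\,(W_S)_{F,S}-X(W_S)_{U,S}\quad X\,\big],\qquad\|W_{S\cup U}\|\le5\zeta^2\Theta^5G.$$

The sets $S\cup U$, taken over all $j$, form a pivot chain of $B$. By (2.3), its factor satisfies

$$\kappa(L)\le(nw)^CG^2. \tag{4.5}$$

Lemma 4.2(a) allows $w=n^{3/2}$.

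If $B\ne0$ is singular, choose $S$ of size $\mathrm{rank}\,B$ with $B_S$ nonsingular. Then $B/S=0$, and exchanging $i\in S$ for $j\notin S$ multiplies $\det B_S$ by $(W_S)_{ji}^2$. Local search makes all entries of $W_S$ at most $2$ in modulus, so that $\|W_S\|\le n$. Order and factorize $B_S=L_1D_1L_1^T$ as above, and take

$$L=\begin{pmatrix}I&0\\W_S&I\end{pmatrix}\begin{pmatrix}L_1&0\\0&I\end{pmatrix},\qquad D=D_1\oplus0.$$

Then $\kappa(L)\le(n+1)^2\kappa(L_1)$. The case $B=0$ is trivial. □

## 5. Construction of the Pivot Orders

By Theorem 4.4 it remains to bound the growth. We apply a determinant argument in the spirit of Wilkinson [15] to large blocks, and order each block recursively. Let $v_k(Y)$ be the geometric mean of the $k$ largest singular values of $Y$, with $v_k(Y)=0$ if $k$ exceeds the order of $Y$. This quantity is nonincreasing in $k$.

**Lemma 5.1.** *Let $1\le k\le n$ and $r=16n/k$. Let $Y$ be nonsingular and symmetric of order $m$, where $1\le m\le n$. There is a nonempty set $T$, computable in polynomial time, with $|T|<4k$, $Y_T$ nonsingular, and*

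$$|\det Y_T|\ge(v_k(Y)/r)^{|T|}, \tag{5.1}$$

$$\|Y/T\|\le\max\{\|Y\|,\,4nr\,v_k(Y)\}, \tag{5.2}$$

$$\|Y\|\|Y_T^{-1}\|\le12n^2r^2. \tag{5.3}$$

Proof. Put $y_*=\max\{v_k(Y)/r,\ \|Y\|/(4nr^2)\}$ and choose $y\in[y_*,5y_*/4]$. Define

$$\Psi(T)=|\det Y_T|\,y^{-|T|}\,r^{-2\max\{|T|-2k,\,0\}}.$$

Note that $\Psi(\emptyset)=1$. We first find a set with $\Psi>1$.

Suppose $y_*=\|Y\|/(4nr^2)$. Then $3ny<\|Y\|$, and Lemma 4.1 supplies such a set of size one or two.

Suppose instead $y_*=v_k(Y)/r$. By the Cauchy–Binet formula, the squares of all minors of order $k$ sum to at least $v_k(Y)^{2k}$. Since $\binom mk\le(en/k)^k$, there are $k$-element sets $I,J$ with

$$|\det Y_{I,J}|^{1/k}\ge kv_k(Y)/(en)=16y_*/e>4y.$$

Put $\Omega=I\cup J$. Then $v_k(Y_\Omega)>4y$. If $\lambda_j$ are the eigenvalues of $Y_\Omega$ and $\mathrm i^2=-1$, it follows that

$$\Big|\sum_{T\subseteq\Omega}(\mathrm i/y)^{|T|}\det Y_T\Big|=\prod_j|1+\mathrm i\lambda_j/y|>4^k. \tag{5.4}$$

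The sum has at most $4^k$ terms, so $\Psi(T)>1$ for some $T\subseteq\Omega$.

Starting from this set, add or remove one or two indices as long as $\Psi$ more than doubles. The final set $T$ has $\Psi(T)>1$, so it is nonempty, $Y_T$ is nonsingular, and (5.1) holds. If $|T|\ge4k$, then $|\det Y_T|\le v_k(Y)^{|T|}\le(ry)^{|T|}$. This would give $\Psi(T)\le r^{4k-|T|}\le1$. Hence $|T|<4k$.

For $|U|\in\{1,2\}$, local optimality and the determinant formulas of Jacobi and Schur give

$$|\det(Y_T^{-1})_U|\le2y^{-|U|}\quad(U\subseteq T),\qquad|\det(Y/T)_U|\le2(r^2y)^{|U|}\quad(U\subseteq T^c).$$

By Lemma 4.1, $\|Y_T^{-1}\|\le3n/y$ and $\|Y/T\|\le3nr^2y$. These imply (5.3) and (5.2).

It remains to justify the running time. A rational $y$ is obtained by approximating the eigenvalues of $Y$ to constant relative accuracy. The initial set is found by conditional expectations, as in [8]. For any square matrix, the mean of its principal minors of order $j$ can be read from its characteristic polynomial. If the order of the matrix exceeds $j$, some index can be deleted without decreasing the modulus of this mean. Repeated deletion finds a minor whose modulus is at least that of the mean. We apply this procedure to $Y^2$ to obtain $I$, and then to the Gram matrix of the columns of $Y$, restricted to the rows $I$, to obtain $J$. Finally we apply it to $Y_\Omega$ for each $j$. By (5.4), one of the resulting sets has $\Psi>1$. □

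**Lemma 5.2.** *Every nonsingular symmetric $B$ of order at most $n$, where $n\ge2$, with $q(B)\le q$ has a pivot chain with growth at most $n^C\exp(C\ln^{3/2}(q+1))$. It can be found in polynomial time.*

Proof. For the estimates we may assume $\|B\|=1$. Write $G(n)=G(n,n)$. Fix $k$, and form $Y_0=B$ and $Y_{j+1}=Y_j/T_j$, with $T_j$ from Lemma 5.1. Put $\beta=\max_j\|Y_j\|$.

Consider one step, with $Y=Y_j$ and $T=T_j$. Let $X$ consist of the columns $T$ of $Y$, multiplied on the right by $Y_T^{-1}$. If $U$ belongs to a pivot chain of $Y_T$, then

$$Y/U=X(Y_T/U)X^T+Y/T,$$

where each Schur complement is padded with zeros on its eliminated indices. By (5.3), $\|X\|\le12n^2r^2$. Refining every block therefore gives a pivot chain of $B$ with growth at most

$$n^C\beta\,G(4k). \tag{5.5}$$

*Arbitrary inertia.* Put $\omega=\frac52\ln r$. We claim that

$$v_u(Y_j)\le(n/u)^\omega\qquad(k\le u\le n). \tag{5.6}$$

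This holds for $j=0$. Assume it for $Y=Y_j$, let $t=|T|$, and let $u\ge k$ be at most the order of $Y/T$. By Schur's formula, $\det Y_T$ times the $u$th compound matrix of $Y/T$ is a submatrix of the $(u+t)$th compound matrix of $Y$, once $T$ is ordered first. Together with (5.1), this gives

$$v_u(Y/T)^u\le v_{u+t}(Y)^{u+t}/|\det Y_T|\le v_{u+t}(Y)^u\,r^t.$$

With $z=t/u<4$, we obtain $v_u(Y/T)\le(n/u)^\omega(1+z)^{-\omega}r^z$. Since $z\le\frac52\ln(1+z)$ on $[0,4]$, the claim follows. Now (5.2) and (5.6) yield

$$\beta\le4nr\exp(\tfrac52\ln^2r).$$

Let $\ell=\ln n$. There are only finitely many $n$ with $ne^{-\sqrt\ell}<4$, and for them Bunch–Parlett pivoting has bounded growth [3]. Otherwise take $k=\lfloor ne^{-\sqrt\ell}/4\rfloor$. Then $r\le128e^{\sqrt\ell}$, so $\ln\beta\le C\ell$, and (5.5) gives

$$\ln G(n)\le C\ell+\ln G(4k),\qquad\ln(4k)\le\ell-\sqrt\ell.$$

Because $\ell^{3/2}-(\ell-\sqrt\ell)^{3/2}\ge\ell$, induction proves

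$$G(n)\le\exp(C\ln^{3/2}n). \tag{5.7}$$

*Dependence on $q$.* If $q=0$, every chain has growth one. If $4q>n$, then (5.7) suffices. Otherwise take $k=4q$. Changing the sign of $B$ if necessary, assume that it has at most $q$ negative eigenvalues.

Each $B/S$ then has at most $q$ negative eigenvalues. It also has at most $q$ eigenvalues above one, because $B/S=B_{S^c}-B_{S^c,S}B_S^{-1}B_{S,S^c}$ and $B_S^{-1}$ has at most $q$ negative eigenvalues. Thus at most $2q$ singular values of $Y_j$ exceed one, and

$$v_{4q}(Y_j)\le\max\{1,\|Y_j\|\}^{1/2}.$$

By (5.2) and induction, $\beta\le(4nr)^2$. Now (5.5) and (5.7) give the stated bound.

The construction calls Lemma 5.1 polynomially many times, since the blocks at each depth of the recursion are disjoint. Each call is on a principal submatrix of a Schur complement of $B$, so its input has polynomial bit length. □

**Theorem 5.3.** *Let $B$ be a real symmetric matrix of order $n\ge2$, possibly singular.*

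*(a) It has a factorization (1.2) with*

$$\kappa(L)\le n^C\exp\big(C\ln^{3/2}(q(B)+1)\big).$$

*This bound is always $n^{O(\sqrt{\log n})}$. It is polynomial in $n$ when $q(B)\le\exp((\ln n)^{2/3})$.*

*(b) If $B$ is rational, a factorization (1.2) with $\kappa(L)\le n^{C\log_2n}$ can be computed in polynomial time.*

Proof. Part (a) follows from Theorem 4.4 and Lemma 5.2. For (b), carry out the proof of Theorem 4.4 with the ordering of Lemma 4.2(b) and the chains of Lemma 5.2, and apply (4.5). □

Combining this theorem with Lemma 3.2 gives the following.

**Corollary 5.4.** *Let Assumption 3.1 hold, with $n\ge2$ and $q(B_k)\le q$ for all $k$. With the factorizations of Theorem 5.3(a), Algorithm 2.1 stops after at most*

$$(M+1)\Big(1+n^C\exp\big(C\ln^{3/2}(q+1)\big)\frac{\Lambda(f(x_0)-f_*)}{c_0\epsilon^2}\Big)$$

*iterations. In particular, the count is polynomial in $n$ on the convex class of Corollary 3.5. For rational $B_k$, the factorizations of Theorem 5.3(b) give (3.1) with $\kappa=n^{O(\log n)}$.*

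## 6. Conclusions

The constants that bound the Bunch–Parlett factor have a real effect on the curvilinear search method. They can cost $4^n$ iterations, up to a constant factor, on smooth convex problems that steepest descent solves to the same tolerance in a bounded number of steps. Changing only the pivot order reduces the worst-case dependence on $n$ to a polynomial for semidefinite or mildly indefinite models, and to $n^{O(\sqrt{\log n})}$ for arbitrary models.

These are worst-case results in exact arithmetic, and we have not optimized the exponents or tested the orderings numerically. Theorem 5.3(a) is an existence statement, and our polynomial-time construction attains only the weaker bound in (b). We have not proved a polynomial bound on $\kappa(L)$ for arbitrary inertia. By Theorem 4.4, such a bound is equivalent to the existence, for every nonsingular symmetric matrix, of a pivot chain with polynomial growth.

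## References

[1] J. Borcea, P. Brändén and T.M. Liggett, Negative dependence and the geometry of polynomials, *J. Amer. Math. Soc.*, **22** (2009), 521–567.

[2] J.P. Bulteau and J.Ph. Vial, Curvilinear path and trust region in unconstrained optimization: a convergence analysis, *Math. Programming Study*, **30** (1987), 82–101.

[3] J.R. Bunch, Analysis of the diagonal pivoting method, *SIAM J. Numer. Anal.*, **8** (1971), 656–680.

[4] J.R. Bunch and B.N. Parlett, Direct methods for solving symmetric indefinite systems of linear equations, *SIAM J. Numer. Anal.*, **8** (1971), 639–655.

[5] C. Cartis, Ph.R. Sampaio and Ph.L. Toint, Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization, *Optimization*, **64** (2015), 1349–1361.

[6] S.H. Cheng and N.J. Higham, A modified Cholesky algorithm based on a symmetric indefinite factorization, *SIAM J. Matrix Anal. Appl.*, **19** (1998), 1097–1110.

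[7] A. Damle, S. Glas, A. Townsend and A. Yu, How to reveal the rank of a matrix?, arXiv:2405.04330, 2024.

[8] A. Deshpande and L. Rademacher, Efficient volume sampling for row/column subset selection, *Proc. 51st IEEE FOCS*, 2010, 329–338.

[9] M. Gu and S.C. Eisenstat, Efficient algorithms for computing a strong rank-revealing QR factorization, *SIAM J. Sci. Comput.*, **17** (1996), 848–869.

[10] F. Jarre and Ph.L. Toint, Simple examples for the failure of Newton's method with line search for strictly convex minimization, *Math. Program.*, **158** (2016), 23–34.

[11] W. Kahan, Numerical linear algebra, *Canad. Math. Bull.*, **9** (1966), 757–801.

[12] V. Mehrmann and F. Poloni, Doubling algorithms with permuted Lagrangian graph bases, *SIAM J. Matrix Anal. Appl.*, **33** (2012), 780–805.

[13] R. Shah and J. Urschel, Entry growth in Gaussian elimination, arXiv:2608.19189, 2026.

[14] M.J. Tsatsomeros, Principal pivot transforms: properties and applications, *Linear Algebra Appl.*, **307** (2000), 151–165.

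[15] J.H. Wilkinson, Error analysis of direct methods of matrix inversion, *J. ACM*, **8** (1961), 281–330.

[16] C.X. Xu and J.Z. Zhang, Scaled optimal path trust-region algorithm, *J. Optim. Theory Appl.*, **102** (1999), 127–146.

[17] Q.Y. Zhou and W.Y. Sun, An adaptive nonmonotonic trust region method with curvilinear searches, *J. Comput. Math.*, **24** (2006), 761–770.
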